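# Can One Unfair Model Leak Almost All Protected Attributes? Reconstruction From Stateless Pass/Fail Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Model developers who may not see protected attributes can often ask a compliance team whether a model is fair. Exact answers are known to leak these attributes. Coarse answers appear safe, because reconstruction from polynomially many queries normally requires an error of about $1/\sqrt n$ on a test set of size $n$. We show that this protection disappears once the developers hold a single unfair model. Consider any auditor that does not use past queries, rejects models with statistical parity gap at least $\tau$, and accepts models with gap at most $\tau/2$. Given one model with gap $\rho$, the developers can recover all but $O(N_0\tau/\rho)$ protected attributes in polynomial time, where $N_0$ is the size of the smaller group. This holds for all $\tau\gtrsim 1/\sqrt{N_0}$, including constant $\tau$. Any fixed error fraction above this level takes $O(\tau^2N_0^2\log(en/N_0))$ pass/fail queries. Both bounds are optimal up to constants. We also show that amplification of the developers' knowledge begins sharply at $\rho=\tau$, the point at which their own model fails the audit.

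## 1 Introduction

An institution may be required to show that its models do not discriminate, while its model developers are barred from seeing race or gender. A common arrangement leaves the protected attributes with a compliance team, which answers the developers' fairness queries. Hamman, Chen, and Dutta [1] showed that exact answers defeat this arrangement: $O(N_0\log(n/N_0))$ statistical parity queries reveal every protected attribute in the test set.

A natural response is to say less. The compliance team can round its answers, add noise, or report only whether a model passes. The theory of reconstruction attacks seems to support this. Efficient attacks on $n$ secret bits need counts accurate to about $\sqrt n$, while the general attack against error $\alpha n$, for constant $\alpha$, uses exponentially many queries [2].

The developers, however, know something already. Every unfair model is a weak proxy for the protected attribute. The work [1] distinguishes *leaking* attributes through queries from *inferring* them through proxies, and closes by asking what the two can achieve together. We answer this question for all *stateless* auditors, those whose treatment of a model does not depend on the earlier queries. A proxy that is right 51% of the time, combined with an audit of sufficiently small constant tolerance, reveals 99% of the attributes.

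The paper makes four contributions.

**1. Reconstruction beyond the $\sqrt n$ noise barrier.** Our algorithm, *Attribute-Amplify*, recovers all but $O(N_0\tau/\rho)$ attributes (Theorem 1). It needs only one-bit answers. The auditor may use unlimited secret randomness and behave adversarially within its tolerance.

**2. A way to extract information from an arbitrary audit rule.** The attack runs a random walk that starts at the proxy. An entropy argument forces the walk to lose its correlation with the attributes, and an energy argument limits how far it drifts. Its displacement must therefore point toward the attributes (Lemma 1).

**3. A sharp threshold.** A gap $\rho\ge(1+\epsilon)\tau$ can be amplified to a constant independent of $\tau$ and $n$. When $\rho\le(1-\epsilon)\tau$, there is an auditor whose answers are uninformative for exponentially many queries (Theorem 2).

**4. Matching lower bounds.** The number of errors is optimal up to a constant factor. So is the number of queries needed for any sufficiently small fixed error fraction (Theorem 3).

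**Related Works:** Reconstruction attacks originate with Dinur and Nissim [2]. Later efficient attacks, such as [3, 4], also operate at noise $O(\sqrt n)$. In the fairness setting, Hu and Lan [5] reconstruct attributes from pass/fail answers by integer programming, and Ferry et al. [6] use a model's known fairness to correct an initial guess. These two attacks are evaluated empirically.

The closest theoretical work is by Dwork, Naor, and Vadhan [7], who first proved that state matters for privacy. They show that a stateless differentially private mechanism can answer only about quadratically many counting queries, whereas a stateful one can answer exponentially many [8]. Cohen et al. [9] recently adapted their technique to mechanisms that forget past queries in a distributional sense. These results refute differential privacy, for which it suffices to expose one record to an adversary who may know all the others. Our adversary need not know any record, and it recovers almost all of them.

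Several of our ingredients have precedents. Correlating answers with the randomness in the queries is central to fingerprinting attacks [10] and to attacks on linear sketches [11, 12]. Our step is a one-point gradient estimate [13]. The change of measure in Lemma 2 is in the spirit of Jarzynski's equality [14]. Simulating several weak observations from one noisy bit is familiar from the composition of differential privacy [15]. What is new is the combination of entropy and energy bounds, which needs no structure in the audit rule.

## 2 Problem Setup

### 2.1 Preliminaries

We follow the setting of [1]. A test set $(X,Y,A)$ contains $n$ individuals. The developers know the features $X$ and labels $Y$, but not the protected attributes $A=(a_1,\dots,a_n)\in\{0,1\}^n$. The groups have sizes $N_0\le N_1$. We identify a model with its vector $h$ of predictions on the test set, and the developers may submit any $h\in\{0,1\}^n$.

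Let $b=\mathbf 1-A$ indicate the smaller group, and put
$$\bar b=b-\frac{N_0}{n}\mathbf 1,\qquad \nu=\|\bar b\|^2=\frac{N_0N_1}{n}\in\Big[\frac{N_0}2,N_0\Big],\qquad \Lambda=\log\frac{en}{N_0}.$$
The statistical parity gap is
$$SP(h)=\frac1{N_1}\sum_{a_j=1}h_j-\frac1{N_0}\sum_{a_j=0}h_j=-\frac{\langle h,\bar b\rangle}{\nu}.$$
We write $\|x\|$ for the Euclidean norm and $\|x\|_{[k]}$ for the sum of the $k$ largest $|x_j|$. Scalar functions act on vectors coordinatewise, and logarithms are natural.

**Definition 1 (Stateless Auditor).** A stateless auditor fixes a function $F:\{0,1\}^n\to[0,1]$ before the first query. This function may depend arbitrarily on $A$ and on a secret seed. On query $h$, the auditor uses fresh coins to answer FAIL with probability $F(h)$, and PASS otherwise. For $K\ge2$, it is *$(\tau,K)$-valid* if
$$F(h)\ge\tfrac23\ \text{ whenever } |SP(h)|\ge\tau,\qquad F(h)\le\tfrac13\ \text{ whenever } |SP(h)|\le\tau/K.$$

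A stateless auditor may instead report numbers. We call it *$\alpha$-accurate* if, given its seed, its answer to each $h$ is within $\alpha$ of $SP(h)$ with probability at least $2/3$. Reading an answer of magnitude at least $5\alpha$ as FAIL gives a $(6\alpha,2)$-valid auditor. The same holds for estimates of $|SP(h)|$.

**Definition 2 (Proxy).** A random vector $z\in\{0,1\}^n$ is a proxy with *gap* $\rho=p_1-p_0\ge0$ if, given $(A,F)$, its coordinates are independent and $\Pr[z_j=1]=p_{a_j}$.

**Remark 1.** Suppose the test records are i.i.d. and the audit rule is determined by $A$ and an independent seed. This covers every stateless way of rounding, perturbing, or subsampling $SP$ that ignores $X$ and $Y$. Then the predictions of any model trained on independent data form a proxy, possibly after complementing them. The gap $\rho$ is the model's absolute statistical parity gap on the population.

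### 2.2 Problem Statement

The developers hold a proxy and query a valid stateless auditor adaptively. As in [1], the *Leakage* of a guess is its balanced accuracy in percent. The proxy itself has expected Leakage $50(1+\rho)$. A guess with at most $\beta N_0$ errors has Leakage at least $100(1-\beta/2)$. *How small can the developers make $\beta$, and how many queries do they need?*

## 3 Attribute-Amplify: A Weak Proxy and a Coarse Audit Leak Protected Attributes

### 3.1 Leakage From Pass/Fail Answers

An example shows why the auditor's error cannot simply be averaged away.

**Example 1 (An Evasive Auditor).** The auditor secretly draws many small subsamples $G_1,G_2,\dots$ of the test set. It reports the gap on the first subsample whose estimate is within $\alpha$ of the truth, and the exact gap if there is none. It is stateless and always accurate. Yet random perturbations of a model will typically all be answered from $G_1$, and so reveal nothing about anyone else.

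An attack must force such an auditor to keep using new information, without knowing how the auditor works. Our main result says that this is always possible.

**Theorem 1 (Reveal From a Weak Proxy).** *For every $K\ge2$ and $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $F$ be any $(\tau,K)$-valid stateless auditor, let $z$ be a proxy with gap $\rho>0$, and suppose*
$$\tau\ge C/\sqrt{N_0},\qquad C\tau/\rho\le\beta\le1 .$$
*The developers are given $z,N_0,\tau,\beta$, together with bounds $\hat p_0\le p_0$ and $\hat p_1\ge p_1$ in $[0,1]$, each accurate to $\rho\beta N_0/(Cn)$. Then Algorithm 2 makes at most*
$$\frac{C\,\tau^2N_0^2}{\beta^2}\log\frac{en}{N_0}$$
*queries and, with probability at least $1-\delta$, outputs a vector that differs from $A$ in at most $\beta N_0$ positions.*

The algorithm runs in polynomial time, counting real arithmetic, sampling, and evaluation of the function $\bar\psi$ below as unit operations. For balanced groups and constant $\tau,\rho,\beta$, it makes $O(n^2)$ queries and needs $p_0,p_1$ only to constant precision.

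### 3.2 Amplifying a Proxy With a Random Walk

We represent each prediction by a point on the circle $\mathbb T=\mathbb R/\ell\mathbb Z$. For an acceptance rate $p$, let $\psi$ be the indicator of the arc $[0,p\ell)$. Let $\psi_\sigma(x)=\mathbb E\,\psi(x+\sigma\gamma)$, where $\gamma\sim\mathcal N(0,1)$. The constants $\ell$ and $L$ are fixed in Appendix A.2.

> **Algorithm 1: Amplify$(z,p,D,T)$**
>
> 1. Set $\eta=L^5D/(2T)$. Draw each $\theta_{0,j}$ uniformly from $\{x\in\mathbb T:\psi(x)=z_j\}$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $\sigma\sim\mathrm{Unif}[1,L]$ and $g\sim\mathcal N(0,I_n)$.
>    - Query $\psi(\theta_t+\sigma g)$ a total of $2\lceil100\log L\rceil+1$ times.
>    - If the majority is FAIL, set $\theta_{t+1}=\theta_t-\eta g$. Otherwise set $\theta_{t+1}=\theta_t+\eta g$.
> 3. Let $\bar\psi$ be the average of $\psi_\sigma$ over $\sigma\in[1-\eta,1+\eta]$. Return $d=\bar\psi(\theta_0)-\frac1T\sum_{t=1}^T\bar\psi(\theta_t)$.

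**Lemma 1 (Amplification).** *For every $K\ge2$ and $\epsilon\in(0,1]$ there is $\Gamma=\Gamma(K,\epsilon)\ge1$ with the following property. Fix $w\perp\mathbf 1$, a number $\Delta>0$, and a stateless oracle on $q\in\{0,1\}^n$. Suppose the oracle answers* FAIL *with probability at least $0.6$ if $\langle q,w\rangle\ge\Delta$, and* PASS *with probability at least $0.6$ if $|\langle q,w\rangle|\le\Delta/K$. Let $z\in\{0,1\}^n$ have independent coordinates and mean $p\mathbf 1+\mu$, where $p\in[1/K,1-1/K]$. Assume*
$$\|\mu\|^2\le p(1-p)D,\qquad \|w\|\sqrt D\le K\Delta,\qquad D\ge\Gamma^2,\qquad T\ge\Gamma^2D^2 .$$
*Then Algorithm 1 makes at most $\Gamma T$ queries, and its output can be written as $d=d'+d''$ so that:*

*(i) $\mathbb E\|d''\|_{[k]}\le\Gamma Dk\sqrt{\log(en/k)/T}$ for every $k\in[n]$.*

*(ii) Except with probability $\Gamma\big(D^{-1/2}+(1+\|w\|_1/\Delta)D/\sqrt T\big)$,*
$$\|d'\|\le\Gamma\sqrt D\qquad\text{and}\qquad\langle d',w\rangle\ge\langle\mu,w\rangle-(1+\epsilon)\Delta .$$

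The centered proxy has length about $\sqrt n$. The vector $d'$ keeps the part of its correlation with $w$ that exceeds the threshold, but has length only $O(\sqrt D)$.

The proof is in Appendix A, and the idea is as follows. Queries with $\sigma\approx L$ are nearly coin flips, so they pass. Queries with $\sigma\approx1$ fail for as long as $\theta_t$ remains correlated with $w$. While the two scales receive different verdicts, each step raises the entropy of $\theta_t$ by about $\eta/L$. The initial entropy is within $D$ of the maximum, so this can continue only until $\eta t$ is of order $LD$. Meanwhile, the mean step follows the gradient of a bounded potential, so the drift in that time is $O(\sqrt D)$. Both facts rely on the audit rule being one fixed function.

### 3.3 From Amplification to Reconstruction

Attribute-Amplify keeps an estimate $\hat b$ in $\mathcal P=\{x\in[0,1]^n:\sum_jx_j=N_0\}$ and repeatedly amplifies its error. It first splits the proxy into independent weaker proxies, one per round. Their gaps form a geometric series, so splitting costs only a constant factor.

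Let $\Gamma=\Gamma(32K,1)$, and run Algorithm 1 with the corresponding constants. Set
$$\lambda=\frac1{32\Gamma^2},\qquad c=\frac\lambda{20},\qquad B=\frac{68}{c^2},\qquad\Delta=2B\tau\nu .$$
For a large constant $C_1$, round $i$ uses
$$R_i=(1-c)^i\nu,\qquad r_i=\frac{8\Delta}{R_i},\qquad D_i=16r_i^2R_i,\qquad T_i=\Big\lceil\frac{C_1\tau^2\nu^3\Lambda}{\beta R_i}\Big\rceil .$$
The rounds are $i=0,\dots,i^*-1$, where $i^*$ is the first index with $R_{i^*}\le\beta\nu/4$. For $k\in\{0,1\}$, let $P_k$ be the product distribution on $\{0,1\}^{i^*}$ whose $i$-th bit has mean $\frac12+2r_ik$.

> **Algorithm 2: Attribute-Amplify**
>
> 1. For each $j$, put $\zeta_j=(\hat p_1-z_j)/(\hat p_1-\hat p_0)$ and draw the bits $(s_j^{(i)})_{i<i^*}$ from $P_0+\zeta_j(P_1-P_0)$.
> 2. Set $\hat b=\frac{N_0}n\mathbf 1$. For $i=0,\dots,i^*-1$:
>    - Let $v=\hat b-\frac{N_0}n\mathbf 1$, and let $\Pi$ be the orthogonal projection onto $v^\perp$.
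>    - Independently for each $j$, let $z'_j$ be $s_j^{(i)}$ with probability $\frac12$, and a fresh $\mathrm{Bernoulli}(\frac12-2r_i\hat b_j)$ bit otherwise.
>    - Compute $d=\text{Amplify}(z',\frac12,D_i,T_i)$. To answer each of its queries $q$, submit to the auditor a fresh vector $h$ of independent bits with mean $\frac12\mathbf 1+\Pi q/B$. Abort if these means are not all in $[\frac14,\frac34]$.
>    - Put $\hat u=(z'-\frac12\mathbf 1)/r_i$. Replace $\hat b$ by the point of $\mathcal P$ nearest to $\hat b+(I-\Pi)\hat u+\lambda d/r_i$.
> 3. Output $\hat a_j=0$ if $\hat b_j\ge\frac12$, and $\hat a_j=1$ otherwise.

*Proof of Theorem 1.* Condition on $(A,F)$. In this proof, $O(\cdot)$ and $\Theta(\cdot)$ hide factors that depend only on $K$. We choose $C_1$, and then $C$, large in terms of $K$ and $\delta$.

**Step 1: Splitting the proxy.** We have $\sum_{i<i^*}1/R_i\le4/(c\beta\nu)$, and hence $\sum_ir_i\le64B\tau/(c\beta)\le\rho/8$. The ratio $P_1/P_0=\prod_i(1\pm4r_i)$ therefore lies in $[1-\rho,1+\rho]$. Since $|\zeta_j|\le1/\rho$, the first line of the algorithm samples from a probability distribution.

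The number $\mathbb E\zeta_j=(\hat p_1-p_{a_j})/(\hat p_1-\hat p_0)$ lies in $[0,1]$ and is within $\beta N_0/(Cn)$ of $b_j$. By linearity, the bits $s_j^{(i)}$ have the same joint law as in the following experiment: draw independent $b'_j\sim\mathrm{Bernoulli}(\mathbb E\zeta_j)$, and then draw $(s_j^{(i)})_i$ from $P_{b'_j}$. The algorithm uses $z$ only through these bits, so we may analyze this experiment.

By Markov's inequality, $\|b'-b\|^2\le c^2\beta\nu/4$ except with probability $8/(c^2C)\le\delta/2$. Condition on such a $b'$. All the bits $s^{(i)}_j$ are now independent.

We will maintain the invariant $\|b-\hat b\|^2\le R_i$ at the start of round $i$. It holds for $i=0$. Fix a round, condition on a history that satisfies the invariant, and drop the index $i$. Put
$$u=b-\hat b=\bar b-v,\qquad u'=b'-\hat b,\qquad w=\Pi u=\Pi\bar b .$$
Then $w\perp\mathbf 1$, $\|w\|^2\le R$, and $\|u'-u\|\le c\sqrt R$.

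**Step 2: The simulated oracle.** In round $0$ we have $v=0$ and $\Pi=I$. In later rounds,
$$\|v\|\ge\sqrt\nu-\sqrt{(1-c)\nu}\ge c\sqrt\nu/2 .$$
Also $\|v\|_\infty\le1$, and both $\|v\|_1$ and $\|\bar b\|_1$ are at most $4\nu$. In every round it follows that
$$\|\Pi q\|_\infty\le1+16/c^2\le B/4,\qquad\|w\|_1\le4\nu(1+2/c).$$
In particular, the algorithm does not abort.

Given $q$, the gap $SP(h)$ has mean $-\langle q,w\rangle/(B\nu)$ and variance at most $1/(4\nu)$. By Chebyshev's inequality, it is within $\tau/(2K)$ of its mean with probability at least $1-K^2/(\tau^2\nu)\ge0.9$. In that event, $\langle q,w\rangle\ge\Delta$ implies $|SP(h)|\ge\tau$, and $|\langle q,w\rangle|\le\Delta/(32K)$ implies $|SP(h)|\le\tau/K$. Since $0.9\cdot\frac23=0.6$, the simulated oracle satisfies Lemma 1 with parameter $32K$.

**Step 3: Progress in one round.** The vector $z'$ has independent coordinates and mean $\frac12\mathbf 1+\mu$, where $\mu=ru'$. We have $\|\mu\|^2\le4r^2R=D/4$ and $\|w\|\sqrt D\le4rR=32\Delta$. The two remaining hypotheses of Lemma 1 are checked in Step 4.

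Since $\langle\mu,w\rangle\ge r(\|w\|^2-cR)$ and $2\Delta=rR/4$, part (ii) of the lemma gives
$$\|d'\|\le4\Gamma r\sqrt R,\qquad\langle d',w\rangle\ge r\big(\|w\|^2-R/2\big). \tag{1}$$
We also require
$$\|d''\|_{[N_0]}\le\Delta/5,\qquad\|(I-\Pi)(\hat u-u')\|\le c\sqrt R. \tag{2}$$
The projection $I-\Pi$ has rank at most one, so $\mathbb E\|(I-\Pi)(\hat u-u')\|^2\le1/(4r^2)=4R/D$. By Lemma 1 and Markov's inequality, (1) and (2) hold except with probability
$$O\Big(D^{-1/2}+\frac D\tau\sqrt{\Lambda/T}\Big). \tag{3}$$

Assume that they hold. From (1),
$$\|w-\lambda d'/r\|^2\le(1-2\lambda)\|w\|^2+\lambda R+16\Gamma^2\lambda^2R\le(1-10c)R .$$
Let $x=\hat b+(I-\Pi)\hat u+\lambda d'/r$. Then $b-x=(w-\lambda d'/r)+(I-\Pi)(u-\hat u)$, so
$$\|b-x\|\le(1-5c)\sqrt R+2c\sqrt R=(1-3c)\sqrt R .$$
The new estimate $b^+$ is the projection of $x+\lambda d''/r$ onto the convex set $\mathcal P$, which contains $b$. Every $y\in\mathcal P$ satisfies $|\langle d'',y\rangle|\le\|d''\|_{[N_0]}$. Hence
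$$\|b-b^+\|^2\le\langle b-x-\lambda d''/r,\ b-b^+\rangle\le\tfrac12\|b-x\|^2+\tfrac12\|b-b^+\|^2+\frac{2\lambda}r\|d''\|_{[N_0]} .$$
By (2), $\|b-b^+\|^2\le(1-3c)R+2cR=(1-c)R$. This is the invariant for the next round.

**Step 4: Summing over the rounds.** Since $D_i=\Theta(\tau^2\nu^2/R_i)$, the bound (3) is
$$O\bigg(\frac1{\tau\sqrt\nu}\sqrt{\frac{R_i}\nu}+\sqrt{\frac{\beta\nu}{C_1R_i}}\bigg).$$
Both terms are geometric in $i$, and their total is $O(1/C+1/\sqrt{C_1})\le\delta/2$. Because $\tau\le1\le\Lambda$, the same estimates give $D_i\ge\Gamma^2$ and $T_i\ge\Gamma^2D_i^2$. The number of queries is at most $\Gamma\sum_iT_i=O(C_1\tau^2\nu^2\Lambda/\beta^2)$.

At the end, $\|b-\hat b\|^2\le\beta\nu/4$. Each wrongly rounded coordinate contributes at least $1/4$ to this sum, so there are at most $\beta N_0$ errors. ∎

### 3.4 Extensions to Other Auditors

An auditor that answers from one fixed noisy copy of the attributes need not be valid on every model. The attack then either succeeds or exposes a model on which validity fails.

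**Corollary 1 (Leak or Misjudge).** *Drop the assumption in Theorem 1 that $F$ is valid. With probability at least $1-\delta$, Algorithm 2 either makes at most $\beta N_0$ errors or submits a model on which $F$ violates Definition 1.*

*Proof.* Let $\tilde F$ give the correct verdict on the models where $F$ violates the definition, and agree with $F$ elsewhere. It is valid and determined by $(A,F)$, so Theorem 1 applies to it. The runs against $F$ and $\tilde F$ can be coupled to agree until such a model is submitted. ∎

**Remark 2.** Drawing independent noise once per model and caching it does not help. Each submitted vector takes any given value with conditional probability at most $(3/4)^n$. A run of $m$ queries therefore repeats a model with probability at most $m^2(3/4)^n$.

**Remark 3.** The equal opportunity gap is the statistical parity gap among individuals with $y_j=1$. Our results apply to that subpopulation after conditioning on $Y$.

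## 4 When Can Leakage Be Prevented?

### 4.1 A Sharp Threshold for the Proxy

Theorem 1 requires $\rho$ to exceed $\tau$ by a large constant factor. Amplification in fact begins as soon as $\rho$ exceeds $\tau$.

**Theorem 2 (Threshold for Amplification).** *Fix $K\ge2$ and $\epsilon,\delta\in(0,1)$. There is a constant $C$ such that the following hold.*

*(i) Let $\rho\ge(1+\epsilon)\tau$ and $\tau\ge C/\sqrt{N_0}$. Suppose the acceptance rate $p=(N_0p_0+N_1p_1)/n$ lies in $[1/K,1-1/K]$, and the developers know $N_0,p_0,p_1,\tau$. Against any $(\tau,K)$-valid stateless auditor, $C\tau^2N_0^2\Lambda$ queries suffice to find $h^*\in[0,1]^n$ with $SP(h^*)\ge1/C$, with probability at least $1-\delta$.*

*(ii) Let $\rho\le(1-\epsilon)\tau$, and let $A$ be uniform among vectors with $N_0$ zeros. The auditor that answers* FAIL *exactly when $|SP(h)|\ge\tau$ passes all $m$ queries of any adaptive strategy, except with probability $4m\,e^{-\epsilon^2\tau^2N_0/8}$.*

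The proof is in Appendix B.1. In case (i), guessing $\hat a_j\sim\mathrm{Bernoulli}(h_j^*)$ has expected Leakage at least $50(1+1/C)$, however small $\rho$ and $\tau$ are. Case (ii) with $\rho=0$ shows that the proxy cannot be dispensed with.

### 4.2 The Best a Stateless Auditor Can Do

**Theorem 3 (Optimality of Attribute-Amplify).** *Let $\alpha>0$, $0<\rho\le1/3$, $p_0=(1-\rho)/2$, and $p_1=(1+\rho)/2$. There are an absolute constant $c_0>0$ and a distribution of $A$ for which the following hold against all strategies, regardless of running time.*

*(i) Against some $\alpha$-accurate stateless auditor, a strategy with $m\le\frac1{20}e^{\alpha^2N_0/8}$ queries makes at least $\frac1{20}\lfloor N_0\min\{1,\alpha/(16\rho)\}\rfloor$ errors with probability at least $1/20$.*

*(ii) Against the $\alpha$-accurate auditor that adds independent $\mathcal N(0,\alpha^2)$ noise, a strategy with $m\le c_0\alpha^2N_0^2\Lambda$ queries makes at least $N_0/20$ errors with probability at least $1/20$.*

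The proof is in Appendix B.2. With $\tau=6\alpha$, part (i) matches the error $O(N_0\tau/\rho)$ of Theorem 1. Part (ii) matches its query bound for fixed $\beta<1/20$. In this regime, no stateless design withstands more than a constant factor more queries than independent Gaussian noise does.

### 4.3 Preventing Leakage by Keeping State

A known mechanism shows that statelessness is essential. Private multiplicative weights [8] (see also [16, Theorem 4.15]) takes $N$ records from a universe of size $n$ and answers $m$ adaptive counting queries with $(\epsilon_0,\delta_0)$-differential privacy. For $\epsilon_0\le1$, with probability $0.99$ all normalized errors are
$$O\bigg(\Big(\frac{\sqrt{\log n}\,\log(1/\delta_0)\log(mN)}{\epsilon_0N}\Big)^{1/2}\bigg).$$
Regard the smaller group as $N=N_0$ records from $[n]$. Then $SP(h)$ is a known affine function of one counting query, with slope at most $2$ in magnitude.

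For fixed accuracy and privacy parameters and balanced groups, a stateful auditor can thus answer $\exp(\Omega(n/\sqrt{\log n}))$ queries privately. Under the hypotheses of Theorem 1, every stateless auditor permits reconstruction after $O(n^2)$ queries. This is consistent with the Attribute-Conceal mechanism of [1], whose noise grows with a query budget fixed in advance.

## 5 Conclusion and Future Work

Leaking and inferring protected attributes can reinforce each other strongly. When each alone gives almost nothing, together they can give almost everything, and the remaining error is governed by the ratio $\tau/\rho$. For an audit rule that is not tailored to the developers' proxy, coarse answers are no substitute for limiting the queries or remembering them.

The results have limits. Our constants are very large, so the theorems are asymptotic, and we report no experiments. As in [1], the developers know the test inputs and can choose predictions on them. The models they submit need not be accurate classifiers. Definition 2 also excludes an auditor that knows the proxy and designs its rule around it. It remains open how much memory an auditor needs, and which restrictions on the submitted models prevent amplification.

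## A Appendix to Section 3.2

### A.1 Entropy and Energy of the Walk

Integrals and densities on $\mathbb T^n$ refer to the uniform probability measure. Let $f:\mathbb T^n\to[0,1]$ be measurable, and put $f_\sigma(\theta)=\mathbb Ef(\theta+\sigma g)$. Let $\bar f_s$ be the average of $f_\sigma$ over $\sigma\in\mathcal I_s=[s-\eta,s+\eta]$.

Consider the walk $\theta_{t+1}=\theta_t+\eta\xi_{t+1}$. At each step it draws $\sigma\sim\mathrm{Unif}[1,L]$ and $g\sim\mathcal N(0,I_n)$. It sets $\xi_{t+1}=-g$ with probability $f(\theta_t+\sigma g)$, and $\xi_{t+1}=g$ otherwise.

**Lemma 2.** *Let $L\ge4$ and $\omega=\eta\sqrt T\le1/2$. Suppose $\theta_0$ has a density $\varphi$ with $\int\varphi^2\le e^D$.*

*(a) Except with probability $2e^{-D}$,*
$$\frac1T\sum_{t=1}^T\big(\bar f_1(\theta_t)-\bar f_L(\theta_t)\big)\le\frac{3DL}{2\eta T}.$$

*(b) We can write $\theta_t=\theta_0+U_t+M_t$, where $M_t$ is a martingale in $\mathbb R^n$ starting at $0$, with $\mathbb EM_{T,j}^2\le\omega^2$ for all $j$ and $\mathbb Ee^{\langle x,M_T\rangle}\le e^{2\omega^2\|x\|^2}$ for all $x$. Except with probability $\omega$, we have $\max_{t\le T}\|U_t\|^2\le2L\eta T$.*

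*Proof.* **(a)** Let $Q$ be the transition operator:
$$QG(\theta)=\mathbb E_{\sigma,g}\big[f(\theta+\sigma g)\,G(\theta-\eta g)+(1-f(\theta+\sigma g))\,G(\theta+\eta g)\big].$$
Translating $\theta$ by $\pm\eta g$ shows that $\int QG=\int GJ$, where
$$J=1+\mathbb E_\sigma[f_{\sigma+\eta}-f_{\sigma-\eta}]=1-\frac{2\eta}{L-1}(\bar f_1-\bar f_L)>0 .$$
Put $W_t=\varphi(\theta_0)^{-1}\prod_{k=1}^tJ(\theta_k)^{-1}$. We claim that $\mathbb E[W_tG(\theta_t)]\le\int G$ for all $G\ge0$. This is immediate for $t=0$, and inductively
$$\mathbb E[W_{t+1}G(\theta_{t+1})]=\mathbb E\big[W_t\,Q(G/J)(\theta_t)\big]\le\int Q(G/J)=\int G .$$
So $\mathbb EW_T\le1$. Also $\mathbb E\varphi(\theta_0)\le e^D$. Except with probability $2e^{-D}$, we therefore have $W_T\le e^D$ and $\varphi(\theta_0)\le e^{2D}$. In that event,
$$\sum_{t=1}^T(1-J(\theta_t))\le-\sum_{t=1}^T\log J(\theta_t)\le3D,$$
which gives (a).

**(b)** Gaussian smoothing satisfies $\sigma\nabla f_\sigma(\theta)=\mathbb E[f(\theta+\sigma g)g]$. This vector has norm at most $1/2$, because a $[0,1]$-valued variable has variance at most $1/4$. Define
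$$\Phi=\frac2{L-1}\int_1^L\sigma f_\sigma\,d\sigma .$$
Then $0\le\Phi\le L+1$, $\|\nabla\Phi\|\le1$, and $\mathbb E[\xi_{t+1}\mid\theta_t]=-\nabla\Phi(\theta_t)$. Set
$$U_t=-\eta\sum_{k<t}\nabla\Phi(\theta_k),\qquad M_t=\eta\sum_{k<t}\big(\xi_{k+1}+\nabla\Phi(\theta_k)\big).$$

Since $\xi=\pm g$, we have $\mathbb EM_{T,j}^2\le\eta^2T$. Given the past, let $Z=\eta\langle x,\xi_{t+1}\rangle$ and let $Z'$ be an independent copy. As $|Z|=\eta|\langle x,g\rangle|$, Jensen's inequality gives
$$\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(2Z)=e^{2\eta^2\|x\|^2}.$$
Iterating over the steps proves the claims about $M_T$.

To bound $U_t$, we use an expansion whose remainder does not depend on $n$. For each $\theta$, we claim that
$$\Phi(\theta+\eta g)=\Phi(\theta)+\eta\langle\nabla\Phi(\theta),g\rangle+\mathrm{Rem}_\theta(g),\qquad\|\mathrm{Rem}_\theta\|_{L^2(g)}\le2\eta^2. \tag{4}$$
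Let $s=\sqrt{\sigma^2+\eta^2}$. By Mehler's formula, $g\mapsto f_\sigma(\theta+\eta g)$ is obtained from $g\mapsto f(\theta+sg)$ by multiplying the Hermite component of degree $k$ by $(\eta/s)^k$. It therefore equals $f_s(\theta)+\eta\langle\nabla f_s(\theta),g\rangle$, up to an $L^2$ error of $\eta^2/(2s^2)$.

Multiply by $2\sigma$ and average over $\sigma$. Since $\sigma\,d\sigma=s\,ds$, we obtain $\Phi(\theta+\eta g)=\tilde\Phi(\theta)+\eta\langle\nabla\tilde\Phi(\theta),g\rangle$ up to an $L^2$ error of $\eta^2$, where
$$\tilde\Phi=\frac2{L-1}\int_{\sqrt{1+\eta^2}}^{\sqrt{L^2+\eta^2}}sf_s\,ds .$$
The integrals defining $\Phi$ and $\tilde\Phi$ differ on two intervals, each with $\int s\,ds=\eta^2/2$. Both $|\tilde\Phi-\Phi|$ and $\|\nabla\tilde\Phi-\nabla\Phi\|$ are thus at most $\eta^2/(L-1)$. This proves (4).

Summing (4) along the walk gives
$$\eta\sum_{t<T}\|\nabla\Phi(\theta_t)\|^2=\Phi(\theta_0)-\Phi(\theta_T)+\sum_{t<T}\langle\nabla\Phi(\theta_t),M_{t+1}-M_t\rangle+\sum_{t<T}\mathrm{Rem}_{\theta_t}(\xi_{t+1}).$$
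The first sum on the right is a martingale with second moment at most $\omega^2$. The second has expected absolute value at most $4\omega^2$, because $|\mathrm{Rem}(\xi)|\le|\mathrm{Rem}(g)|+|\mathrm{Rem}(-g)|$. Together they exceed $L-1$ with probability at most $3\omega/(L-1)\le\omega$. Otherwise the left side is at most $2L$, and Cauchy–Schwarz gives $\|U_t\|^2\le2L\eta T$ for every $t\le T$. ∎

### A.2 Proof of Lemma 1

**Constants.** Set $\ell=12K^2/\epsilon$. For $\sigma\ge1/2$, the function $\psi_\sigma$ is $1$-Lipschitz, since $|\psi_\sigma'|\le1/(2\sigma)$. For $\sigma\ge L-1$, its Fourier series shows that it is $\lambda_L$-Lipschitz, where
$$\lambda_L=\sum_{k\ne0}\frac{2\pi|k|}\ell\,e^{-2\pi^2k^2(L-1)^2/\ell^2}.$$
This decays faster than any power of $L$. Write $\iota=L^{-4}$, and choose $L\ge400K/\epsilon$ so that
$$K^2(\ell+2L^3)\lambda_L\le\iota. \tag{5}$$
Take $\Gamma\ge K^2L^5$ sufficiently large. Then $\omega=L^5D/(2\sqrt T)\le1/2$ and
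$$\|w\|\le K\Delta/\sqrt D\le\iota\Delta/K. \tag{6}$$

Let $f(\theta)$ be the probability that the majority vote on $\psi(\theta)$ is FAIL. Algorithm 1 is the walk of Lemma 2 for this $f$. By Hoeffding's inequality, the majority errs with probability at most $\iota$ whenever one of the oracle's two guarantees applies.

**The starting point.** Coordinate $j$ of $\theta_0$ has density $1+\mu_j(\psi-p)/(p(1-p))$. Its square integrates to $1+\mu_j^2/(p(1-p))$. Hence $\int\varphi^2\le e^D$.

Let $\kappa_\sigma$ be the mean of $\psi_\sigma$ on $\{\psi=1\}$ minus its mean on $\{\psi=0\}$. Then $|\kappa_\sigma|\le1$ and $\mathbb E\psi_\sigma(\theta_0)=p\mathbf 1+\kappa_\sigma\mu$. Define
$$S_\sigma(\theta)=\langle\psi_\sigma(\theta),w\rangle,\qquad e_\sigma=\big|S_\sigma(\theta_0)-\kappa_\sigma\langle\mu,w\rangle\big| .$$
Since $w\perp\mathbf 1$ and the coordinates are independent, $\mathbb Ee_\sigma\le\|w\|$. Similarly, for each fixed $\theta$,
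$$\mathbb E_g\big|\langle\psi(\theta+\sigma g),w\rangle-S_\sigma(\theta)\big|\le\|w\|. \tag{7}$$

The hypotheses give $|\langle\mu,w\rangle|\le K\Delta/2$ and $p(1-p)\ge1/(2K)$. A shift by $\sigma\gamma$ moves a uniform point out of the arc with probability at most $\sigma/\ell$, and likewise into it. Thus $0\le1-\kappa_\sigma\le2K\sigma/\ell$, and
$$|(1-\kappa_\sigma)\langle\mu,w\rangle|\le\epsilon\Delta/8\qquad(\sigma\in\mathcal I_1). \tag{8}$$
For $\sigma\in\mathcal I_L$ we have $|\kappa_\sigma|\le\ell\lambda_L$.

**The decomposition and part (i).** Put
$$d'=\bar\psi(\theta_0)-\frac1T\sum_{t=1}^T\bar\psi(\theta_0+U_t),\qquad d''=d-d'.$$
As $\bar\psi$ is $1$-Lipschitz, $\|d'\|\le\max_t\|U_t\|$, and $|d''|\le\frac1T\sum_t|M_t|$ coordinatewise. The norm $\|M_T\|_{[k]}$ is the maximum of $\langle x,M_T\rangle$ over at most $(2en/k)^k$ vectors $x$ of squared length $k$. The subgaussian maximal inequality gives
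$$\mathbb E\|d''\|_{[k]}\le\mathbb E\|M_T\|_{[k]}\le\omega k\sqrt{8\log(2en/k)}.$$
This proves (i).

**Good events.** Assume that both conclusions of Lemma 2 hold, and that
$$\max_{t\le T}\langle|w|,|M_t|\rangle\le\frac{\epsilon\Delta}8,\qquad\operatorname*{avg}_{\sigma\in\mathcal I_s}e_\sigma\le\frac{\iota\Delta}K\quad(s=1,L). \tag{9}$$
By the inequalities of Doob and Markov, the total failure probability is at most
$$2e^{-D}+\omega+\frac{8\omega\|w\|_1}{\epsilon\Delta}+\frac{2K^2}{\iota\sqrt D},$$
which is within the bound claimed in (ii).

Since $\eta T=L^5D/2$, we have $\|U_t\|\le L^3\sqrt D$, and so $\|d'\|\le\Gamma\sqrt D$. Moreover,
$$|S_\sigma(\theta_t)-S_\sigma(\theta_0)|\le\mathrm{Lip}(\psi_\sigma)\big(\|w\|\|U_t\|+\langle|w|,|M_t|\rangle\big)\le2KL^3\Delta\cdot\mathrm{Lip}(\psi_\sigma). \tag{10}$$

**Queries at the large scale pass.** By (5), (9), and (10), for every $t$,
$$\operatorname*{avg}_{\sigma\in\mathcal I_L}|S_\sigma(\theta_t)|\le K(\ell+2L^3)\lambda_L\Delta+\frac{\iota\Delta}K\le\frac{2\iota\Delta}K .$$
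By (7) and Markov's inequality, $f_\sigma(\theta)\le\iota+\frac K\Delta(|S_\sigma(\theta)|+\|w\|)$. With (6), this gives $\bar f_L(\theta_t)\le4\iota$. The right side of Lemma 2(a) equals $3\iota$, so
$$\frac1T\sum_{t=1}^T\bar f_1(\theta_t)\le7\iota. \tag{11}$$

**The walk loses its correlation with $w$.** Call a pair $(t,\sigma)\in[T]\times\mathcal I_1$ *high* if $S_\sigma(\theta_t)\ge(1+\epsilon/8)\Delta$. For a high pair, (6) and (7) show that $\langle\psi(\theta_t+\sigma g),w\rangle\ge\Delta$ with probability at least $3/4$. Hence $f_\sigma(\theta_t)\ge\frac34(1-\iota)\ge\frac12$. By (11), at most a $14\iota$ fraction of the pairs are high.

By (10), every pair satisfies $S_\sigma(\theta_t)\le3KL^3\Delta+e_\sigma$. Therefore
$$\operatorname*{avg}_{t,\sigma}S_\sigma(\theta_t)\le\Big(1+\frac\epsilon8\Big)\Delta+\frac{42K}L\Delta+\frac{\iota\Delta}K\le\Big(1+\frac{3\epsilon}8\Big)\Delta .$$
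On the other hand, (8) and (9) give $\operatorname{avg}_{\sigma\in\mathcal I_1}S_\sigma(\theta_0)\ge\langle\mu,w\rangle-\epsilon\Delta/4$. Subtracting,
$$\langle d,w\rangle\ge\langle\mu,w\rangle-(1+5\epsilon/8)\Delta .$$
Finally, $|\langle d'',w\rangle|\le\epsilon\Delta/8$ by (9). This proves (ii). ∎

## B Appendix to Section 4

### B.1 Proof of Theorem 2

**(i)** Put $w=-\bar b$, so that $\langle q,w\rangle=\nu\,SP(q)$ and $\mathbb Ez=p\mathbf 1+\rho w$. Independently replace each $z_j$ by a fresh $\mathrm{Bernoulli}(p)$ bit with probability $1-(1+\epsilon)\tau/\rho$. The mean becomes $p\mathbf 1+\mu$, with $\mu=(1+\epsilon)\tau w$.

Apply Lemma 1, with parameters $(2K,\epsilon/2)$, to the auditor itself. Take
$$\Delta=\tau\nu,\qquad D=8K\tau^2\nu,\qquad T=\lceil C_1\tau^2\nu^2\Lambda\rceil .$$
Here $\|\mu\|^2\le4\tau^2\nu\le p(1-p)D$, $\|w\|\sqrt D\le2K\Delta$, and $\|w\|_1=2\nu$. For large $C_1$ and $C$ the remaining hypotheses hold. With probability at least $1-\delta$, we obtain
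$$SP(d'/\tau)\ge\epsilon/2,\qquad\|d'/\tau\|^2\le V\nu,\qquad\|d''/\tau\|_{[N_0]}\le\epsilon N_0/16,$$
where $V=8K\Gamma^2$.

Let $\mathrm{clip}$ truncate to $[-H,H]$, where $H=16V/\epsilon$. The mean square of $d'/\tau$ in each group is at most $V$. Clipping it therefore changes each group mean by at most $V/H=\epsilon/16$. Adding $d''/\tau$ before clipping changes each group mean by at most another $\epsilon/16$, since both groups have at least $N_0$ members. Thus $SP(\mathrm{clip}(d/\tau))\ge\epsilon/4$. The vector $h^*=\frac12\mathbf 1+\mathrm{clip}(d/\tau)/(2H)$ has $SP(h^*)\ge\epsilon/(8H)$.

**(ii)** Fix the developers' coins, and consider the queries they would make if every answer were PASS. Each such query $h$ is a function of $z$. It suffices to show that $\Pr[|SP(h)|\ge\tau]\le4e^{-\epsilon^2\tau^2N_0/8}$.

By Hoeffding's inequality, $|SP(z)|\le\rho+\epsilon\tau/2$ except with probability $2e^{-\epsilon^2\tau^2\nu/2}$. Condition on $z$ and $\langle z,b\rangle$, which determine $SP(z)$. The smaller group then consists of independent uniform subsets, of prescribed sizes, of $\{j:z_j=0\}$ and $\{j:z_j=1\}$.

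The conditional mean of $SP(h)$ is $(h^{(1)}-h^{(0)})SP(z)$, where $h^{(0)},h^{(1)}\in[0,1]$ are the averages of $h$ on these two sets (taken to be $0$ on an empty set). Its magnitude is at most $|SP(z)|$. Hoeffding's bound on the moment generating function also holds for sampling without replacement [17]. So $SP(h)$ deviates from its conditional mean by $\epsilon\tau/2$ or more with probability at most $2e^{-\epsilon^2\tau^2\nu^2/(2N_0)}$. The claim follows from $\nu\ge N_0/2$ and $\rho+\epsilon\tau\le\tau$. ∎

### B.2 Proof of Theorem 3

Form $N_0$ disjoint blocks of $k=\lfloor n/N_0\rfloor\ge2$ individuals. The smaller group consists of one uniform member of each block, chosen independently. Given $z$, the blocks remain independent.

Within a block, any two posterior probabilities differ by a factor of at most $\big(\frac{1+\rho}{1-\rho}\big)^2\le4$. Each therefore lies between $(1-4\rho)/k$ and $4/(k+3)\le4/5$. In particular, the posterior is within total variation distance $4\rho$ of uniform.

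In both parts we exhibit $W$ blocks, each of which contains an error with probability at least $1/10$. It then follows that at least $W/20$ of them contain errors with probability at least $1/20$.

**(i)** Let $W=\lfloor N_0\min\{1,\alpha/(16\rho)\}\rfloor$, and assume $W\ge1$. Let $b^\circ$ equal $1/k$ on the first $W$ blocks and $b$ elsewhere. The auditor reports
$$SP^\circ(h)=SP(h)+\langle h,b-b^\circ\rangle/\nu$$
if this is within $\alpha$ of $SP(h)$, and reports $SP(h)$ otherwise. It is stateless and always $\alpha$-accurate. The value $SP^\circ(h)$ does not depend on the attributes in the first $W$ blocks.

Consider the ideal interaction in which every answer is $SP^\circ(h)$. Given $z$, the other blocks, and the developers' coins, all queries and the final guess are fixed. For each query, $\langle h,b-b^\circ\rangle$ is a sum of $W$ independent terms, each in an interval of length $1$. Its mean has magnitude at most $4\rho W\le\alpha\nu/2$. Its magnitude therefore exceeds $\alpha\nu$ with probability at most
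$$2e^{-\alpha^2\nu^2/(2W)}\le2e^{-\alpha^2N_0/8}.$$
The real and ideal interactions thus differ with probability at most $1/10$. In the ideal one, each of the $W$ blocks contains an error with probability at least $1/5$.

**(ii)** Take $W=N_0$ and fix a block. Condition on $z$ and on the other blocks. Moving this block's member of the smaller group changes any $SP(h)$ by at most $1/\nu$. By the chain rule, the Kullback–Leibler divergence between the transcripts for any two positions is at most
$$\frac m{2\alpha^2\nu^2}\le2c_0\Lambda .$$
Compare the real experiment with one in which the transcript is always generated from the block's first position. In the latter, the guess for this block is correct with probability at most $4/(k+3)$.

Suppose it were correct with probability at least $0.9$ in the real experiment. Data processing, followed by Pinsker's inequality and a direct bound on the binary divergence, would give
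$$2c_0\Lambda\ge\max\Big\{0.02,\ 0.9\log\frac{k+3}4-\log2\Big\}.$$
Since $\Lambda\le1+\log(k+1)$, this is impossible for a sufficiently small absolute constant $c_0$. ∎
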